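\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Hil}{\mathcal{H}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Ker}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hn}[1]{\|#1\|_{\Hil}}
\newcommand{\en}[1]{\|#1\|_{n}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle_{\Hil}}
\DeclareMathOperator{\tr}{tr}

\title{Early stopping for kernel boosting algorithms:\\
A short proof via approximate star-convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wei, Yang and Wainwright bounded the error of early-stopped kernel boosting in
terms of a localized Gaussian complexity. Their theorem allows a broad class of
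losses, and it requires convexity only of the population loss, and only near
its minimizer. We give a short, self-contained proof of this theorem for its
whole range of losses, step sizes and stopping times. One exponential moment
bound shows that the empirical loss is nearly minimized at the target and
nearly star-convex about it. The textbook analysis of gradient descent then
confines the iterates and bounds their error at the same time. No peeling or
concentration-of-measure theorem is needed. The argument also covers the last
iterate, a case that those authors left open.
\end{abstract}

\section{Introduction}

An iterative method that fits a non-parametric model will eventually fit the
noise as well, so the number of iterations acts as a regularization parameter.
For least squares, the choice of this parameter has been studied in depth
(e.g.,~\cite{BY03,YRC07,RWY14}). Wei, Yang and Wainwright~\cite{WYW} treated a
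larger family of boosting algorithms in a reproducing kernel Hilbert space
(RKHS), including LogitBoost and AdaBoost. Their main theorem says that the
squared error of the averaged iterate after $T$ steps is of order $1/T$ until
$T$ reaches order $1/\delta_n^2$, where $\delta_n$ is the critical radius of the
localized Gaussian complexity. The proof rests on six lemmas. They control a
gradient process indexed by pairs of functions, using symmetrization,
contraction, concentration and peeling. A separate induction, with several
cases, keeps the iterates in the region where the assumptions hold.

Shorter analyses have since appeared in neighboring settings.
Va\v{s}kevi\v{c}ius et al.~\cite{VKR20} combined the potential-based analysis of
mirror descent with offset Rademacher complexities for the squared loss, and
later for strongly convex Lipschitz losses~\cite{KRV23}; see also Wegel et
al.~\cite{WKR25}. Their main guarantees hold at a stopping time that depends on
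the unknown target. Paik et al.~\cite{PZTT25} derived risk bounds for
generalized linear models at prescribed times, from a basic inequality for
convex objectives. These are the arguments closest to ours. Stankewitz et
al.~\cite{SMR21} kept the decomposition of~\cite{WYW} and replaced peeling by
gradient concentration, obtaining rates of order $n^{-1/2}$ without strong
convexity. Fast rates for random designs appear in~\cite{LHT21,SLS26}. All of
these analyses of gradient descent assume a convex loss, whereas the theorem
of~\cite{WYW} allows the empirical loss to be non-convex. Can the elementary
convex argument still deliver that theorem in full?

We show that it can. The convex argument uses convexity only between the
current iterate and the target $f^*$, a property known as
star-convexity~\cite{NP06}. The slack in this one inequality is a Bregman
divergence of the empirical loss. Our main observation is that this divergence
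has the same structure as the empirical excess loss. Each is an average of
independent scalar functions of the errors $f(x_i)-f^*(x_i)$, and each has a
mean that grows quadratically. A single estimate therefore bounds both from
below, and the two lower bounds also keep the iterates near $f^*$. This removes
the gradient process and the separate analysis of the Hilbert norm. The
estimate itself reduces to a Gaussian integral and Markov's inequality. We
prove every lemma that we use, including the contraction inequality.

Section~\ref{sec:background} sets up the problem, and Section~\ref{sec:main}
states the theorem. Section~\ref{sec:examples} specializes it to two kinds of
kernels. Section~\ref{sec:proofs} deduces the results from two lemmas, which
are proved in Appendix~\ref{sec:technical}.

\section{Background and problem formulation}
\label{sec:background}

\subsection{Losses and kernels}

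The covariates $x_1,\dots,x_n$ are fixed, and the responses $Y_1,\dots,Y_n$ are
independent. Let $\phi(y,\theta)$ be a cost function with derivative $\phi'$ in
its second argument. The empirical and population losses, both assumed
differentiable, are
\[
\Loss_n(f)=\frac1n\sum_{i=1}^n\phi\big(Y_i,f(x_i)\big)
\qquad\text{and}\qquad
\Loss(f)=\E\,\Loss_n(f).
\]
Errors are measured in the norm $\en{f}^2=\frac1n\sum_i f(x_i)^2$.

Let $\Hil$ be an RKHS whose kernel satisfies $\sup_x\Ker(x,x)\le1$, so that
\begin{equation}
\label{eq:norms}
\en{f}\le\max_i|f(x_i)|\le\hn{f}.
\end{equation}
The target $f^*$ is the minimizer of $\Loss$ over $\Hil$ that has least norm.
Projection onto the span of the functions $\Ker(\cdot,x_i)$ preserves values at
the design points and does not increase the norm. We therefore replace $\Hil$
by this finite-dimensional span, and identify $u\in\Hil$ with the vector of its
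values $u_i=u(x_i)$. Let $K=[\Ker(x_i,x_j)/n]_{ij}$ be the normalized kernel
matrix, with eigenvalues $\mu_1\ge\dots\ge\mu_n\ge0$ and pseudoinverse
$K^\dagger$. Then $\Hil$ is the range of $K$, and
$\hn{u}^2=u^\top K^\dagger u/n$.

\subsection{Boosting in kernel spaces}

Throughout, $\nabla$ denotes the gradient in $\Hil$. Kernel boosting with step
size $\alpha$ starts from $f^0=0$ and sets
\begin{equation}
\label{eq:update}
f^{t+1}=f^t-\alpha\nabla\Loss_n(f^t)
=f^t-\frac{\alpha}{n}\sum_{i=1}^n\phi'\big(Y_i,f^t(x_i)\big)\,\Ker(\cdot,x_i).
\end{equation}
Evaluating at the design points gives the update as it is written
in~\cite{WYW}. The averaged iterate is $\bar f^T=\frac1T\sum_{t=1}^Tf^t$.

\section{Main results}
\label{sec:main}

\subsection{Assumptions}
\label{sec:assumptions}

Fix a radius $C_\Hil>0$ with $C_\Hil^2\ge2\max\{\hn{f^*}^2,32\}$. For some
$0<m\le M$, the population loss is assumed to satisfy the
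\emph{$m$-$M$-condition}
\begin{equation}
\label{eq:mM}
\frac m2\en{f-g}^2\le\Loss(f)-\Loss(g)-\ip{\nabla\Loss(g)}{f-g}
\le\frac M2\en{f-g}^2
\end{equation}
for all $f,g$ within Hilbert distance $2C_\Hil$ of $f^*$. The cost function and
the \emph{effective noise level} $\sigma>0$ fall under one of two cases.
\begin{description}
\item[Least squares.] Here $\phi(y,\theta)=\frac12(y-\theta)^2$ and $m=M=1$.
The noise is sub-Gaussian:
$\E e^{s(Y_i-\E Y_i)}\le e^{\sigma^2s^2/2}$ for all $i$ and all $s\in\R$.
\item[$\phi'$-bounded losses.] For all $y$ and $i$, the function
$\phi'(y,\cdot)$ is $M$-Lipschitz and at most $1$ in absolute value on the
interval $\{f(x_i):\hn{f-f^*}\le2C_\Hil\}$. Here
$\sigma=4(2M+1)(1+2C_\Hil)$.
\end{description}

These are the hypotheses of~\cite{WYW}. At three points the wording of that
paper differs from what its proofs use, and we follow the proofs.
\begin{itemize}
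\item Its text attaches the Lipschitz constant $M$ to $\phi$. The proof of its
Lemma~5 applies this hypothesis to $\phi'$, and the proof of its Lemma~4
verifies it for $\phi'$.
\item For least squares, its displayed formula for $\sigma$ would give zero for
any bounded noise. Its Appendix~A.2.1 takes $\sigma$ to be the sub-Gaussian
parameter.
\item Its text includes $\sigma^2$ in the maximum defining $C_\Hil^2$, which is
circular for $\phi'$-bounded losses. Its Appendix~A.3.2 omits that term. Our
inequality for $C_\Hil$ admits either choice.
\end{itemize}

The assumptions do not make $\phi$ convex. For example, if the $Y_i$ are uniform
signs, then the non-convex cost $\phi(y,\theta)=\theta^2/64+(1+y\sin\theta)/2$
satisfies them with $f^*=0$, $C_\Hil=8$, $m=1/32$ and $M=1$.

\subsection{Upper bound in terms of localized Gaussian width}

For a standard Gaussian vector $w\in\R^n$, the localized Gaussian width is
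\[
\mathcal G_n(\delta)=\E\sup\Big\{\frac1n\sum_{i=1}^nw_iu_i\;:\;
u\in\Hil,\ \hn{u}\le1,\ \en{u}\le\delta\Big\}.
\]
The \emph{critical radius} $\delta_n$ is the least $\delta>0$ for which
\begin{equation}
\label{eq:critical}
\mathcal G_n(\delta)\le\delta^2/\sigma.
\end{equation}

\begin{theorem}
\label{thm:main}
Under the assumptions of Section~\ref{sec:assumptions}, run the
update~\eqref{eq:update} with any step size $0<\alpha\le\min\{1/M,M\}$. With
probability at least $1-2\exp\big(-(1+m^2)\,n\delta_n^2/\sigma^2\big)$, the
bounds
\begin{equation}
\label{eq:main}
\Loss(\widehat f\,)-\Loss(f^*)\le\frac{4MC_\Hil^2}{\alpha mT}
\qquad\text{and}\qquad
\en{\widehat f-f^*}^2\le\frac{8C_\Hil^2}{\alpha mT}
\end{equation}
hold simultaneously for all integers $1\le T\le m/(8M\delta_n^2)$, both for
$\widehat f=\bar f^T$ and for $\widehat f=f^T$.
\end{theorem}

\noindent The proof is in Section~\ref{sec:proofthm}.

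For comparison, Theorem~1 of~\cite{WYW} has the same ranges of $\alpha$ and $T$
(its case $T=0$ is vacuous), and assumes in addition that $\delta_n\le M/m$. It
asserts that
\[
\Loss(\bar f^T)-\Loss(f^*)\le CM\Big(\frac1{\alpha mT}+\frac{\delta_n^2}{m^2}\Big)
\qquad\text{and}\qquad
\en{\bar f^T-f^*}^2\le C\Big(\frac1{\alpha mT}+\frac{\delta_n^2}{m^2}\Big)
\]
with probability at least $1-c_1\exp(-C_2m^2n\delta_n^2/\sigma^2)$. This follows
from Theorem~\ref{thm:main} with $C=8C_\Hil^2$, $c_1=2$ and
$C_2=1$.\footnote{The remarks after the theorem in~\cite{WYW} describe $C^2$,
rather than $C$, as proportional to $C_\Hil^2$. The proof there gives $C$ of
order $C_\Hil^2$, through the initial error $\hn{f^*}^2$. The same remarks print
$C_2$ as $\{m^2/\sigma^2,1\}$, with no operator. Our value covers the minimum
of the two. It also matches, up to a universal constant, the exponent in
Lemma~2 of that paper, on whose event the original proof conditions.}
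The statement for $f^T$ confirms the conjecture, made in the discussion
of~\cite{WYW}, that averaging is unnecessary.

\section{Consequences for various kernel classes}
\label{sec:examples}

The proof uses the critical radius only through a bound on the effective
dimension
\[
d(\delta)=\sum_{j=1}^n\frac{\mu_j}{\mu_j+\delta^2}.
\]
A stopping rule can thus be read directly from the eigenvalues, and the rates
given in~\cite{WYW} for the averaged iterate carry over to the last one.

\begin{corollary}
\label{cor:decay}
Theorem~\ref{thm:main} remains true if $\delta_n$ is replaced by any $\delta>0$
with $d(\delta)\le2n\delta^2/\sigma^2$. In particular, if
$T=\lfloor m/(8M\delta^2)\rfloor\ge1$, then
\[
\en{f^T-f^*}^2\le\frac{128\,MC_\Hil^2}{\alpha m^2}\,\delta^2
\]
with probability at least $1-2e^{-n\delta^2/\sigma^2}$. For $n\ge2$, one may
take
\begin{enumerate}
\item[(a)] $\delta^2=c\,(\log n)^{1/\gamma}/n$, if
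$\mu_j\le b_1e^{-b_2j^\gamma}$ with $b_1,b_2,\gamma>0$;
\item[(b)] $\delta^2=c\,n^{-2\beta/(2\beta+1)}$, if $\mu_j\le b_1j^{-2\beta}$
with $\beta>1/2$.
\end{enumerate}
Here $c$ depends only on $\sigma$ and the decay parameters.
\end{corollary}

\section{Proof of main results}
\label{sec:proofs}

Set $R=2C_\Hil$ and $\Ball=\{u\in\Hil:\hn{u}\le R\}$, so that $R\ge16$ and
$\hn{f^*}^2\le R^2/8$. The proof concerns two random functions on $\Ball$:
\[
F(u)=\Loss_n(f^*+u)-\Loss_n(f^*)
\qquad\text{and}\qquad
D(u)=\ip{\nabla F(u)}{u}-F(u).
\]
The inequality $F\ge0$ would say that $f^*$ minimizes $\Loss_n$ on the ball, and
$D\ge0$ would say that $\Loss_n$ is star-convex about $f^*$ there.

The errors $\Delta^t=f^t-f^*$ follow gradient descent on $F$, starting from
$\Delta^0=-f^*$. Moreover, $\nabla F$ is $M$-Lipschitz on $\Ball$. Indeed, for
$u,v\in\Ball$ and $h\in\Hil$, the Lipschitz property of $\phi'$ and
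inequality~\eqref{eq:norms} give
\[
\ip{\nabla F(u)-\nabla F(v)}{h}\le\frac Mn\sum_{i=1}^n|u_i-v_i|\,|h_i|
\le M\hn{u-v}\hn{h}.
\]

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proofthm}

The first lemma is deterministic. It says that the usual guarantee for gradient
descent survives when $F\ge0$ and $D\ge0$ hold only locally and up to an
additive error.

\begin{lemma}
\label{lem:descent}
Suppose that $F\ge-\eta$ and $D\ge-\eta$ on $\Ball$ for some $\eta\ge0$. If
$0<\alpha\le1/M$ and $\hn{\Delta^0}^2+4\alpha T\eta<R^2$, then
$\Delta^0,\dots,\Delta^T$ lie in $\Ball$, the values
$F(\Delta^0),\dots,F(\Delta^T)$ are non-increasing, and
\[
\sum_{t=1}^T\big(F(\Delta^t)+\eta\big)\le\frac{R^2}{2\alpha}.
\]
\end{lemma}

\noindent The proof is in Appendix~\ref{sec:proofdescent}. The second lemma
supplies the two lower bounds, and does not involve the algorithm.

\begin{lemma}
\label{lem:lower}
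Let $\eta=(mR^2+8/m)\,\delta_n^2$. With probability at least
$1-2\exp\big(-(1+m^2)\,n\delta_n^2/\sigma^2\big)$,
\begin{equation}
\label{eq:lower}
\min\{F(u),D(u)\}\ge\frac m4\en{u}^2-\eta\qquad\text{for all }u\in\Ball.
\end{equation}
\end{lemma}

\noindent The proof is in Appendix~\ref{sec:prooflower}.

To deduce the theorem, suppose that~\eqref{eq:lower} holds, and let
$1\le T\le m/(8M\delta_n^2)$. Since $m\le M$ and $\alpha\le\min\{1/M,M\}$,
\[
\hn{\Delta^0}^2+4\alpha T\eta
\le\frac{R^2}{8}+\frac{\alpha m^2}{2M}R^2+\frac{4\alpha}{M}
\le\frac{R^2}{8}+\frac{R^2}{2}+4<R^2.
\]
Thus Lemma~\ref{lem:descent} applies. For both choices of $\widehat f$, we
obtain
\[
\frac m4\en{\widehat f-f^*}^2
\le\frac1T\sum_{t=1}^T\big(F(\Delta^t)+\eta\big)\le\frac{R^2}{2\alpha T}.
\]
The first inequality follows from~\eqref{eq:lower}, together with the convexity
of $\en{\cdot}^2$ when $\widehat f=\bar f^T$, and with the monotonicity of
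$F(\Delta^t)$ when $\widehat f=f^T$. This proves the second bound
in~\eqref{eq:main}. Finally, $\widehat f-f^*\in\Ball$ and $\nabla\Loss(f^*)=0$,
so condition~\eqref{eq:mM} gives
$\Loss(\widehat f\,)-\Loss(f^*)\le\frac M2\en{\widehat f-f^*}^2$. This proves
the first bound. \qed

\subsection{Proof of Corollary~\ref{cor:decay}}

The definition of $\delta_n$ is used only to obtain
$d(\delta_n)\le2n\delta_n^2/\sigma^2$, in inequality~\eqref{eq:trace} below. This
gives the first claim, and the displayed bound follows from
$T\ge m/(16M\delta^2)$.

For the examples, use $d(\delta)\le\sum_j\min\{1,\mu_j/\delta^2\}$. In case~(a),
suppose that $\delta^2\ge1/n$. Each term with $b_2j^\gamma>2\log n$ is at most
$b_1e^{-b_2j^\gamma/2}$, which is summable, so
$d(\delta)=O((\log n)^{1/\gamma})$. In case~(b),
\[
d(\delta)\le\int_0^\infty\min\{1,\,b_1s^{-2\beta}/\delta^2\}\,ds
=O(\delta^{-1/\beta}).
\]
In either case, the stated $\delta$ is admissible once $c$ is large enough. \qed

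\section{Discussion}

Early stopping needs little from a smooth empirical loss: it is enough that $F$
and $D$ obey the lower bound~\eqref{eq:lower}. Each step can then increase the
squared Hilbert distance to $f^*$ by at most $4\alpha\eta$. Since $\eta$ is of
order $\delta_n^2$, this explains the time horizon $1/\delta_n^2$. When $\phi$ is
convex, $D\ge0$ holds automatically. Dropping convexity costs only a second use
of the estimate that is already needed for $F$.

The Hilbert structure makes that estimate explicit, because the penalized
supremum of a linear process is a quadratic form. It would be interesting to
know whether a comparably short argument handles non-convex losses under mirror
descent, where this formula is unavailable.

\appendix

\section{Proof of technical lemmas}
\label{sec:technical}

\subsection{Proof of Lemma~\ref{lem:descent}}
\label{sec:proofdescent}

We follow the classical computation for convex objectives (see,
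e.g.,~\cite[Theorem~1]{PZTT25}), keeping the term $D$ that is normally discarded.
We also allow partial steps, as is done for convex losses in~\cite{SLS26}.

Let $u\in\Ball$, $g=\nabla F(u)$ and $0\le a\le\alpha$, and suppose that
$v=u-ag$ lies in $\Ball$. Since $\nabla F$ is $M$-Lipschitz on the segment from
$u$ to $v$, and $aM\le1$,
\begin{equation}
\label{eq:descent}
F(v)\le F(u)-a\hn{g}^2+\frac{Ma^2}{2}\hn{g}^2\le F(u)-\frac a2\hn{g}^2.
\end{equation}
By definition $\ip{g}{u}=F(u)+D(u)$, and so
\[
\hn{v}^2=\hn{u}^2-2a\big(F(u)+D(u)\big)+a^2\hn{g}^2
\le\hn{u}^2-2a\big(F(v)+D(u)\big).
\]
Using $D(u)\ge-\eta$, we conclude that
\begin{equation}
\label{eq:step}
\hn{v}^2+2a\big(F(v)+\eta\big)\le\hn{u}^2+4a\eta,
\qquad\text{where }F(v)+\eta\ge0.
\end{equation}

We claim that $\hn{\Delta^t}^2\le\hn{\Delta^0}^2+4\alpha t\eta$ for all $t\le T$,
which places these iterates in the interior of $\Ball$. The claim is trivial for
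$t=0$. Suppose that it holds for some $t<T$, and take $u=\Delta^t$. If
$\Delta^{t+1}$ were outside $\Ball$, then some $a\in(0,\alpha)$ would give
$\hn{v}=R$. Inequality~\eqref{eq:step} would yield
$R^2\le\hn{\Delta^0}^2+4\alpha T\eta$, contrary to assumption. Hence
$\Delta^{t+1}\in\Ball$, and~\eqref{eq:step} with $a=\alpha$ gives the claim for
$t+1$.

Inequalities~\eqref{eq:descent} and~\eqref{eq:step} therefore apply to each of
the first $T$ steps. The former gives monotonicity. Summing the latter gives
\[
2\alpha\sum_{t=1}^T\big(F(\Delta^t)+\eta\big)
\le\hn{\Delta^0}^2+4\alpha T\eta<R^2,
\]
as required. \qed

\subsection{An auxiliary lemma}

We need the contraction principle of Ledoux and
Talagrand~\cite[Theorem~4.12]{LT91}, in a form that allows an additive offset.
For the exponential function, their coordinate-by-coordinate argument takes
only a few lines. Let $\eps_1,\dots,\eps_n$ be independent uniform signs.

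\begin{lemma}
\label{lem:contraction}
Let $U\subset\R^n$ be a compact set containing $0$, and let $b:U\to\R$ be
continuous. For each $i$, let $h_i$ be $L$-Lipschitz on $\{u_i:u\in U\}$, with
$h_i(0)=0$. Then
\[
\E\exp\max_{u\in U}\Big\{b(u)+\sum_{i=1}^n\eps_ih_i(u_i)\Big\}
\le\E\exp\max_{u\in U}\Big\{b(u)+L\sum_{i=1}^n\eps_iu_i\Big\}.
\]
\end{lemma}

\begin{proof}
Replace $h_i(u_i)$ by $Lu_i$ for one index at a time, conditioning on the other
signs and absorbing their terms into $b$. It suffices to show that
$e^{p_+}+e^{p_-}\le e^{q_+}+e^{q_-}$, where
\[
p_\pm=\max_{u\in U}\{b(u)\pm h_i(u_i)\}
\qquad\text{and}\qquad
q_\pm=\max_{u\in U}\{b(u)\pm Lu_i\}.
\]
The Lipschitz property gives
\[
p_++p_-\le\max_{u,v\in U}\{b(u)+b(v)+L|u_i-v_i|\}=q_++q_-.
\]
Since $|h_i(s)|\le L|s|$, both $p_+$ and $p_-$ are at most $q=\max\{q_+,q_-\}$.
Expanding the inequality $(e^q-e^{p_+})(e^q-e^{p_-})\ge0$ now gives
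\[
e^{p_+}+e^{p_-}\le e^q+e^{p_++p_--q}\le e^{q_+}+e^{q_-}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lower}}
\label{sec:prooflower}

We localize by subtracting a quadratic term, as in Liang et al.~\cite{LRS15}.
We apply symmetrization and contraction directly to the Laplace transform, as
in Lecu\'e and Rigollet~\cite{LR14} and Kanade et al.~\cite{KRV22}.

Let $X$ denote either $F$ or $D$, and let $u\in\Ball$. Since
$\nabla\Loss(f^*)=0$, the mean $\E F(u)$ is the middle term of~\eqref{eq:mM} for
$(f,g)=(f^*+u,f^*)$. The mean $\E D(u)$ is that term for $(f,g)=(f^*,f^*+u)$.
(Differentiation commutes with expectation, because $\phi$ is quadratic or
$\phi'$ is bounded.) In both cases, therefore,
\begin{equation}
\label{eq:mean}
\E X(u)\ge\frac m2\en{u}^2.
\end{equation}
Define
\[
Q(u)=\en{u}^2+\delta_n^2\hn{u}^2,\qquad
Z=\max_{u\in\Ball}\Big\{\E X(u)-X(u)-\frac m4Q(u)\Big\},\qquad
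\lambda=\frac{mn}{4\sigma^2}.
\]
We will show that
\begin{equation}
\label{eq:mgf}
\E e^{\lambda Z}\le e^{n\delta_n^2/\sigma^2}.
\end{equation}
Markov's inequality then gives $Z\le(4m+8/m)\,\delta_n^2$, except with
probability at most $e^{-(1+m^2)n\delta_n^2/\sigma^2}$. When this bound holds,
inequality~\eqref{eq:mean} and $R\ge16$ yield
\[
X(u)\ge\frac m4\en{u}^2-\Big(\frac{mR^2}{4}+4m+\frac8m\Big)\delta_n^2
\ge\frac m4\en{u}^2-\eta\qquad\text{for all }u\in\Ball.
\]
A union bound over the two choices of $X$ gives the lemma. It remains to
prove~\eqref{eq:mgf}.

\paragraph{Step 1: Reduction to linear noise.}
We claim that there are independent variables $\xi_i$, with
$\E e^{s\xi_i}\le e^{\sigma^2s^2/2}$ for all $s$, such that
\begin{equation}
\label{eq:linear}
\E e^{\lambda Z}\le\E\exp\Big(\lambda\max_{u\in\Hil}
\Big\{\frac1n\sum_{i=1}^n\xi_iu_i-\frac m4Q(u)\Big\}\Big).
\end{equation}
For least squares, $\E F(u)-F(u)=\frac1n\sum_i(Y_i-\E Y_i)u_i$, while
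$D(u)=\frac12\en{u}^2$ is deterministic. We may thus take $\xi_i=Y_i-\E Y_i$ and
$\xi_i=0$, respectively.

For a $\phi'$-bounded loss, put
$\ell_i(s)=\phi(Y_i,f^*(x_i)+s)-\phi(Y_i,f^*(x_i))$. Then
\[
X(u)=\frac1n\sum_{i=1}^n\psi_i(u_i),\qquad\text{where}\quad
\psi_i(s)=\begin{cases}\ell_i(s)&\text{if }X=F,\\
s\,\ell_i'(s)-\ell_i(s)&\text{if }X=D.\end{cases}
\]
On the interval $\{u_i:u\in\Ball\}\subseteq[-R,R]$, the function $\ell_i$ is
$1$-Lipschitz and $s\mapsto s\,\ell_i'(s)$ is $(1+MR)$-Lipschitz. Hence the
$\psi_i$ are independent $(2+MR)$-Lipschitz functions that vanish at $0$. Let
$(\widetilde\psi_i)$ be an independent copy of $(\psi_i)$. Jensen's inequality
and the symmetry of the independent differences $\widetilde\psi_i-\psi_i$ give
\[
\E e^{\lambda Z}\le\E\exp\Big(\lambda\max_{u\in\Ball}
\Big\{\frac1n\sum_{i=1}^n\eps_i(\widetilde\psi_i-\psi_i)(u_i)
-\frac m4Q(u)\Big\}\Big).
\]
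Each difference has Lipschitz constant at most
$2(2+MR)\le4(2M+1)(1+R)=\sigma$. Apply Lemma~\ref{lem:contraction} conditionally
on these differences, and then enlarge $\Ball$ to $\Hil$. This
proves~\eqref{eq:linear} with $\xi_i=\sigma\eps_i$, for which
$\E e^{s\xi_i}=\cosh(\sigma s)\le e^{\sigma^2s^2/2}$.

\paragraph{Step 2: A Gaussian integral.}
The matrix $A=K(K+\delta_n^2I)^{-1}$ has range $\Hil$ and eigenvalues
$a_j=\mu_j/(\mu_j+\delta_n^2)\in[0,1]$. For $u\in\Hil$, we have
$Q(u)=u^\top(I+\delta_n^2K^\dagger)u/n=u^\top A^\dagger u/n$. The Cauchy--Schwarz
inequality and its equality case give, for all $z\in\R^n$ and $r\ge0$,
\begin{equation}
\label{eq:dual}
\max_{u\in\Hil,\;Q(u)\le r^2}\ \frac1n\sum_{i=1}^nz_iu_i=r\sqrt{z^\top Az/n}.
\end{equation}
Optimizing over $r$ shows that the maximum in~\eqref{eq:linear} equals
$\xi^\top A\xi/(mn)$. Following Hsu et al.~\cite{HKZ12}, we linearize this
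quadratic form with an independent standard Gaussian vector $w$:
\[
\E e^{\lambda Z}
\le\E\exp\Big(\frac{\xi^\top A\xi}{4\sigma^2}\Big)
=\E\exp\Big(\frac{w^\top A^{1/2}\xi}{\sqrt2\,\sigma}\Big)
\overset{(i)}{\le}\E\exp\Big(\frac{w^\top Aw}{4}\Big)
=\prod_{j=1}^n\Big(1-\frac{a_j}{2}\Big)^{-1/2}
\overset{(ii)}{\le}e^{\tr(A)/2}.
\]
Step~(i) applies the sub-Gaussian bound conditionally on $w$. Step~(ii) uses
$(1-a/2)^{-1}\le1+a\le e^a$ for $a\in[0,1]$.

\paragraph{Step 3: The critical radius.}
It remains to compare $\tr(A)$ with the Gaussian width. Comparisons of this kind
go back to Mendelson~\cite{Men02}, and the direction needed here is immediate.
If $Q(u)\le\delta_n^2$, then $\hn{u}\le1$ and $\en{u}\le\delta_n$. By
\eqref{eq:critical}, \eqref{eq:dual} and rotation invariance,
\[
\frac{\delta_n^2}{\sigma}\ge\mathcal G_n(\delta_n)
\ge\frac{\delta_n}{\sqrt n}\,\E\Big(\sum_{j=1}^na_jw_j^2\Big)^{1/2}
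\ge\frac{\delta_n}{\sqrt n}\Big(\frac2\pi\tr(A)\Big)^{1/2}.
\]
The last step is Jensen's inequality for the Euclidean norm of the vector
$(\sqrt{a_j}\,|w_j|)_j$, with $\E|w_j|=\sqrt{2/\pi}$. Since $\pi/2\le2$, it
follows that
\begin{equation}
\label{eq:trace}
d(\delta_n)=\tr(A)\le2n\delta_n^2/\sigma^2.
\end{equation}
Together with Step~2, this proves~\eqref{eq:mgf}, and hence the lemma. \qed

\end{document}
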